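# Minimax-Optimal Learning from Many Biased Samples via Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often pooled from several sources, each of which samples the target population with its own selection bias. In Vardi's model, the biases are known up to normalizing constants, and these constants are estimated by multinomial logistic regression. Existing finite-sample guarantees for learning in this model depend on the worst-case curvature of that regression, and they leave open how much data $K$ sources require. We determine the answer up to logarithmic factors. Let $d$ be the VC dimension, $\rho$ a bound on the density ratio between the target and the pooled data, and $\gamma$ the spectral gap of the overlap between sources. The minimax sample size for excess risk $\epsilon$ is

$$
\tilde\Theta\left(\frac{\rho d}{\epsilon^2}+\frac{\rho\min\{d,K\}}{\gamma\epsilon^2}+\frac{\rho K}{\gamma\epsilon}\right).
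$$

It is attained by risk minimization with capped weights that can be computed in polynomial time. The guarantee holds even when the maximum likelihood estimate does not exist and many normalizing constants cannot be estimated. In the upper bound, $K$ can be replaced by an effective number of sources, which may stay bounded when every example has its own bias.

## 1 Introduction

Statistical learning theory usually assumes that the training data follow the distribution on which the predictor is evaluated. When the two distributions differ by a known density ratio, importance weighting restores the usual guarantees (Cortes et al., 2010). Pooling several biased samples is harder. Even if every selection rule is known, the fraction of the population that passes each rule is not, so the samples cannot be put on a common scale. Vardi (1985) showed that overlaps between the samples identify the missing scales. His estimator amounts to a multinomial logit (MNL) regression that predicts which source each example came from (Geyer, 1994). Clémençon and Laforgue (2022) used it for empirical risk minimization (ERM) and proved an $n^{-1/2}$ rate, with constants that deteriorate very quickly as the number of sources grows.

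In this paper, we find the minimax rate for this problem. We build on the analysis of MNL bandits by Amani and Thrampoulidis (2021). They write a difference of MNL probabilities exactly through an averaged Jacobian and compare that matrix with the local Hessian by self-concordance. They also observe that the Hessian is an $M$-matrix. We combine these facts into an inequality that holds however large the parameter error is.

As an example, consider a diagnostic rule trained on records from many clinics. Each clinic enrolls patients by known criteria on age, symptoms and test results, and the rule will be used on the general population. Some clinics contribute thousands of records and others only a few. The small clinics cannot be weighted accurately one by one, yet together they may hold much of the data. We ask how much this costs.

**Outline.** Section 1.1 states the problem. Sections 2.1–2.3 analyze the MNL estimate. Section 2.4 gives the algorithm, and Section 2.5 gives its risk bound and the matching lower bound. Section 3 discusses the problem-dependent constants. Complete proofs are in the appendices.

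**Notation.** We write $Pf=\int f\,dP$ and $\|y\|_M^2=y^\top My$. For a probability vector $\lambda$, we let $\Lambda=\operatorname{diag}(\lambda)$ and $\langle a,a'\rangle_\lambda=a^\top\Lambda a'$, with norm $\|\cdot\|_\lambda$ and variance $\operatorname{Var}_\lambda$. Products, squares and absolute values of vectors are entrywise. The map $\operatorname{clip}$ projects each entry onto $[-1,1]$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $O(\cdot)$ hides only such constants, and $\tilde\Theta$ also hides logarithms.

### 1.1 Problem formulation

**Sampling model.** An unknown distribution $P$ is defined on a space $\mathcal X$ of examples, which may include labels. The learner knows measurable functions $\omega_1,\dots,\omega_K\ge0$, but not the constants $W_k=P\omega_k\in(0,\infty)$. Source $k$ supplies $n_k\ge1$ examples from

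$$
dP_k=\frac{\omega_k}{W_k}\,dP .
$$

The $n=\sum_k n_k$ examples $X_1,\dots,X_n$ are independent, and the source $k_i$ of each $X_i$ is known. Let $\lambda_k=n_k/n$. We write $Q=\sum_k\lambda_kP_k$ for the pooled distribution and $Q_n$ for the empirical distribution of all examples. Thus $\mathbb E\,Q_ng=Qg$.

**Goal.** The learner is given a class $\mathcal F$ of loss functions $f:\mathcal X\to[0,1]$ with pseudo-dimension at most $d\ge1$. For binary losses, this is the VC dimension. To avoid measurability issues, we take $\mathcal F$ to be countable or pointwise separable. The learner outputs $\hat f\in\mathcal F$ and aims to minimize the excess risk $P\hat f-\inf_{f\in\mathcal F}Pf$.

### 1.2 Contributions

- We bound the excess risk of a capped version of Vardi's estimator using only quantities evaluated at the true distribution. We need no bound on the normalizing constants and no minimum sample size per source.

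- We show that the cost of having many sources is of second order. For fixed $d$, it is $\tilde\Theta(\rho K/(\gamma n))$, the square of the error that a confidence-ellipsoid argument gives.

- We replace $K$ by an effective number of sources $K_*\le K$. This covers designs with $K=n$, such as doubly truncated data.

- We prove that all three terms in the bound are necessary. The first two are tight up to constants, and the third is tight up to logarithms.

### 1.3 Related works

**Biased sampling.** Vardi (1985) and Gill et al. (1988) developed the nonparametric maximum likelihood estimator and its asymptotic theory for fixed $K$. The closest work to ours is that of Clémençon and Laforgue (2022), who give finite-sample bounds for the resulting ERM. They assume bounded biasing functions, a minimum share of the data for each source, and a connected graph of substantial overlaps. They also assume a lower bound on the curvature of the logistic objective over a parameter box whose side grows exponentially with $K$. Section 3 shows that our bound is polynomial under the first three conditions alone.

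**Estimating normalizing constants.** The same regression is known as reverse logistic regression (Geyer, 1994) and as MBAR (Shirts and Chodera, 2008). Micaletto (2026) studies finite-sample bounds for the estimated constants and expresses their asymptotic variance through effective resistances in the overlap graph. Graph Laplacians similarly govern parameter estimation from comparisons (Negahban et al., 2017; Yang and Ma, 2026). Our target is the risk, uniformly over a class. We control it in regimes where no method can estimate all the constants (Remark 2).

**Logistic bandits.** Bach (2010) introduced self-concordant analysis of logistic regression. Faury et al. (2020) combined it with a Bernstein bound in the local Hessian norm to reduce the dependence on worst-case curvature. Amani and Thrampoulidis (2021) developed the multinomial version that we start from. Their comparison loses a factor $1+2S$, where $S$ bounds the parameter norm. No such bound is available here.

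**Other techniques.** Testing an equation against a truncation of its solution is classical for elliptic equations (Stampacchia, 1965), and (10) below is a discrete Caccioppoli inequality. Capping importance weights is also standard (Ionides, 2008). The last part of our lower bound adapts the moment-matching argument of Wu and Yang (2019) for support size estimation.

## 2 Multinomial Logit ERM

The algorithm has two ingredients: an MNL estimate $\hat\theta$ of the unknown scales, and weights $\hat r_i$ that define

$$
\hat Pf=\frac1n\sum_{i=1}^n\hat r_if(X_i).
$$

A minimizer of $\hat Pf$ has excess risk at most $2\sup_{f\in\mathcal F}|\hat Pf-Pf|$. We therefore bound this supremum.

### 2.1 Maximum likelihood estimate

For $\theta\in\mathbb R^K$, define

$$
r(x,\theta)=\frac1{\sum_l\omega_l(x)e^{\theta_l}},\qquad z_k(x,\theta)=\omega_k(x)e^{\theta_k}\,r(x,\theta).
$$

The true parameter is $\theta_{*k}=\log(\lambda_k/W_k)$. We omit the argument $\theta$ when it equals $\theta_*$. Then $r=dP/dQ$, $z_k=\lambda_k\,dP_k/dQ$ and $Qz=\lambda$.

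The MNL loss for predicting the source is $\mathcal L(\theta)=-\frac1n\sum_i\log z_{k_i}(X_i,\theta)$. It need not have a minimizer, so we accept any $\hat\theta$ with

$$
\|\nabla\mathcal L(\hat\theta)\|_1=\|Q_nz(\cdot,\hat\theta)-\lambda\|_1\le 1/n. \tag{1}
$$

The Jacobian of $z$ and its averages at $\theta_*$ are

$$
A(x,\theta)=\operatorname{diag}(z(x,\theta))-z(x,\theta)z(x,\theta)^\top,\qquad H=QA,\qquad \hat H=Q_nA .
$$

The *overlap matrix* $O=\Lambda^{-1}Q[zz^\top]$ has entries $O_{kl}=P_kz_l$. It is stochastic, and it is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\lambda$. Moreover, $H=\Lambda(I-O)$.

**Assumption 1 (Coverage).** We have $r\le\rho$ $P$-almost surely, and the learner knows $\rho$.

**Assumption 2 (Overlap).** For some $\gamma\in(0,1]$, we have $\|y\|_H^2\ge\gamma\operatorname{Var}_\lambda(y)$ for all $y\in\mathbb R^K$.

Assumption 1 concerns only the pool, so an individual source may miss most of the population. Assumption 2 says that the spectral gap of $O$ is at least $\gamma$. The learner need not know $\gamma$.

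The *effective number of sources* is

$$
K_*=\sum_{k=1}^K\operatorname*{ess\,sup}_x z_k(x),\qquad\text{and it satisfies}\qquad 1\le\operatorname{tr}O=\sum_k\frac{Qz_k^2}{\lambda_k}\le K_*\le K. \tag{2}
$$

### 2.2 Confidence set around $\theta_*$

Adding a constant to all entries of $\hat\theta$ changes neither (1) nor the weights defined below. For the analysis, we choose this constant so that zero is a $\lambda$-median of $\hat\theta-\theta_*$. Fix $\delta\in(0,1)$ and set

$$
v=\hat\theta-\theta_*,\qquad y=\operatorname{clip}(v),\qquad s=\lambda-Q_nz,\qquad \beta=\sqrt{\frac{K_*\log(8K/\delta)}{n}} .
$$

Entries of $v$ can be arbitrarily large, so our confidence set constrains the clipped error $y$.

**Theorem 1 (Confidence set).** *Let Assumptions 1 and 2 hold. There are an absolute constant $C_1$ and an event $\mathcal E$ of probability at least $1-\delta/2$ on which every $\hat\theta$ satisfying (1) has*

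$$
\|y\|_H\le C_1\beta,\qquad \|y\|_\lambda\le C_1\beta/\sqrt\gamma .
$$

The proof is in Appendix A. The next lemma says that, in the directions relevant to learning, $y$ solves the linearized likelihood equation $Hy=s$ up to an error of order $\beta^2$.

**Lemma 1.** *On $\mathcal E$, the following holds for every $b\ge\rho/\gamma$. If $\|\phi\|_\infty\le b$ and $|(H\phi)_k|\le2\rho\lambda_k$ for all $k$, then*

$$
|\phi^\top Hy-\phi^\top s|\le Cb\beta^2 .
$$

### 2.3 Proof sketch of Lemma 1

Following Amani and Thrampoulidis (2021), write

$$
z(x,\theta')-z(x,\theta)=B\,(\theta'-\theta),\qquad B=\int_0^1A\big(x,\theta+t(\theta'-\theta)\big)\,dt. \tag{3}
$$

The matrices $A$, $B$ and $H$ are symmetric, with zero row sums and nonpositive off-diagonal entries. Each is therefore a singular $M$-matrix, and each satisfies

$$
a^\top Ma'=\sum_{k<l}(-M_{kl})(a_k-a_l)(a'_k-a'_l). \tag{4}
$$

We move from $\theta_*$ to $\theta_*+v$ in two steps. The first step, $y$, is bounded, so self-concordance applies with a constant loss. The second step, $v-y$, can be arbitrarily long. However, its entries are ordered in the same way as those of $y$, so (4) determines the sign of its contribution. This gives the following inequality.

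**Lemma 2 (Clipped self-concordance).** *Fix $x$ and any $v,\phi\in\mathbb R^K$. Let $y=\operatorname{clip}(v)$, $\psi=\phi\,(1-|y|)$ and $w(x)=z(x,\theta_*+v)-z(x)$. Then*

$$
y^\top A(x)y\le3\,y^\top w(x),\qquad |\psi^\top w(x)-\psi^\top A(x)y|\le2\|\phi\|_\infty\,y^\top w(x).
$$

The likelihood equation says that $Q_nw\approx s$. Testing it against $y$ proves Theorem 1 and gives $y^\top Q_nw=O(\beta^2)$. Testing it against $\psi$, which vanishes on badly estimated sources, proves Lemma 1 with $\psi$ in place of $\phi$. Finally, the bound on $H\phi$ makes $\phi-\psi$ small in the $H$-norm. Appendix B gives the details.

### 2.4 Capped weights

A single badly estimated source can absorb almost all the mass of Vardi's estimator. We prevent this by capping the weights.

> **Algorithm 1: MNL-ERM**
>
> 1. Find $\hat\theta$ satisfying (1).
> 2. Set $\hat r_i=\min\{4\rho,\ \hat a\,r(X_i,\hat\theta)\}$, where $\hat a>0$ is chosen so that $\frac1n\sum_i\hat r_i=1$.
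> 3. Return a minimizer of $\hat Pf$ over $\mathcal F$, or a $1/n$-minimizer if none exists.

**Remark 1.** We have $\mathcal L\ge0$ and $\nabla^2\mathcal L\preceq I$. Gradient descent from zero with unit step size therefore reaches (1) within $\lceil2Kn^2\mathcal L(0)\rceil$ steps. This is polynomial in $n$ and the bit length of the numbers $\omega_k(X_i)$. The mean weight is continuous in $\hat a$ and increases strictly from $0$ until it reaches $4\rho>1$. Hence $\hat a$ is unique, and it can be found by sorting.

### 2.5 Risk bound of MNL-ERM

**Theorem 2 (Risk of MNL-ERM).** *Let Assumptions 1 and 2 hold, and define*

$$
\Delta=\frac{\rho\beta^2}{\gamma}=\frac{\rho K_*\log(8K/\delta)}{\gamma n}.
$$

*With probability at least $1-\delta$, both $\sup_{f\in\mathcal F}|\hat Pf-Pf|$ and the excess risk of Algorithm 1 are at most*

$$
C\left[\sqrt{\frac{\rho d}{n}}+\sqrt{\frac{\rho\,(\min\{d,K_*\}+\log(1/\delta))}{\gamma n}}+\Delta\log\Big(e+\frac1\Delta\Big)\right]. \tag{5}
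$$

The algorithm does not depend on $\delta$, so integrating (5) also bounds the expected excess risk. None of the three terms can be removed.

**Theorem 3 (Lower bound).** *Let $K\ge2$, $d\ge1$, $\rho\ge4$, $0<\gamma\le1/66$ and $n\ge2\rho$. There are at most $K$ biasing functions on a finite space, sample sizes summing to $n$, and a class of binary losses of VC dimension at most $d$, with the following property. For every learner, some $P$ satisfying Assumptions 1 and 2 gives expected excess risk at least*

$$
c\min\left\{1,\ \sqrt{\frac{\rho d}{n}}+\sqrt{\frac{\rho\min\{d,K\}}{\gamma n}}+\frac{\rho K}{\gamma n\log K}\right\}.
$$

Together, the theorems give the sample complexity stated in the abstract. The first term is the cost of importance weighting with known scales. The second is the random error from estimating the scales, and it stops growing with $K$ once $K\ge d$. The third accounts for small errors that accumulate across sources.

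For fixed $\rho$, $\gamma$ and $d$, the $n^{-1/2}$ rate therefore persists for $K\le\sqrt n/\log^2n$. No learner attains it in the worst case when $K/(\sqrt n\log n)\to\infty$.

**Remark 2.** Theorem 2 cannot be obtained by first estimating every ratio $W_k/W_l$. In the instances of Appendix C, take sources of size $m\ll1/\gamma$. The constant of any such source can change by a constant factor relative to $W_0$, while the law of the data moves by only $O(m\gamma)$ in total variation. This remains true as $n\to\infty$, when (5) tends to zero.

## 3 Discussion on $\rho$, $\gamma$ and $K_*$

**Connected overlap graphs.** Consider conditions of the kind used by Clémençon and Laforgue (2022). Let $K\ge2$ and $\lambda_k\ge\lambda_{\min}$. Suppose that each $\omega_k$ takes values in $\{0\}\cup[\omega_{\min},1]$, that their supports cover $\mathcal X$, and that the pairs with $P[\omega_k\omega_l]\ge\kappa$ form a connected graph.

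Then $\kappa\le W_k\le1$, so $\lambda_{\min}\omega_{\min}\le1/r\le1/\kappa$. Each edge of the graph satisfies

$$
-H_{kl}=\frac{\lambda_k\lambda_l}{W_kW_l}P[r\,\omega_k\omega_l]\ge(\lambda_{\min}\kappa)^2 .
$$

Applying Cauchy–Schwarz along a path bounds every $(y_k-y_l)^2$ by $K\|y\|_H^2/(\lambda_{\min}\kappa)^2$. We may thus take

$$
\rho=\frac1{\lambda_{\min}\omega_{\min}},\qquad \gamma=\frac{(\lambda_{\min}\kappa)^2}{K}.
$$

Theorem 2 is then polynomial in all parameters, with no separate curvature assumption.

**One bias per example.** Suppose that the $\omega_k\in[0,1]$ are selection probabilities and that $W_k\ge W_{\min}$. Then $z_k\le\lambda_k\rho/W_{\min}$, so $K_*\le\rho/W_{\min}$ for every $K$. For fixed $\rho,\gamma,W_{\min}$ and $\delta$, the rate is $\sqrt{d/n}$ even when $K=n$.

Doubly truncated data are an example. Conditionally on the observation windows, each $\omega_k$ is the indicator of an interval. Taking $\mathcal F$ to be the indicators of half-lines gives a uniform finite-sample bound for the capped estimator of Efron and Petrosian (1999).

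## 4 Conclusion

We determined the sample complexity of learning from several biased samples up to logarithmic factors. The main tool is a self-concordance inequality that uses the $M$-matrix structure of the MNL Jacobian to handle unbounded parameter errors. A factor of order $\log^2K\cdot\log(e+1/\Delta)$ remains between the bounds on the third term. Closing this gap and adapting to an unknown $\rho$ are left open.

## Standard tools

We use four published results. None requires identically distributed observations.

**(T1) Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent $d_1\times d_2$ matrices with $\|Y_i\|\le b$. Suppose that $\frac1n\sum_i\mathbb EY_iY_i^\top$ and $\frac1n\sum_i\mathbb EY_i^\top Y_i$ have norm at most $\sigma^2$. With probability at least $1-(d_1+d_2)e^{-\ell}$,

$$
\Big\|\frac1n\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\big(\sigma\sqrt{\ell/n}+b\ell/n\big).
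$$

**(T2) Concentration of suprema** (Klein and Rio, 2005). Let $Z=\sup_g|(Q_n-Q)g|$ over a separable class with $|g|\le b$ and $\frac1n\sum_i\operatorname{Var}g(X_i)\le\sigma^2$. With probability at least $1-e^{-\ell}$, we have $Z\le2\mathbb EZ+C(\sigma\sqrt{\ell/n}+b\ell/n)$.

**(T3) Covering numbers** (van der Vaart and Wellner, 1996, Theorem 2.6.7). For every probability measure and $\eta\in(0,1]$, the class $\mathcal F$ has an $\eta$-net in $L^2$ of size at most $(C/\eta)^{Cd}$.

**(T4) Vector contraction** (Maurer, 2016). Let $F_i$ be real-valued and $G_i$ be $\mathbb R^2$-valued functions on a countable set, with $|F_i(t)-F_i(t')|\le\|G_i(t)-G_i(t')\|_2$. For independent random signs,

$$
\mathbb E\sup_t\sum_i\varepsilon_iF_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,j}\varepsilon_{ij}G_i(t)_j .
$$

## A Proof of Theorem 1

### A.1 Necessary lemmas

**Proof of Lemma 2.** Suppress $x$ and write $z^u=z(x,\theta_*+u)$. Split $w=w_1+w_2$, where $w_1=z^y-z$ and $w_2=z^v-z^y$.

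*The bounded step.* For $t\in[0,1]$, we have $z^{ty}\ge e^{-2t}z$ entrywise. A variance is a minimum of mean squared deviations, so $\operatorname{Var}_{z^{ty}}(y)\ge e^{-2t}\operatorname{Var}_z(y)$. By (3),

$$
y^\top w_1=\int_0^1\operatorname{Var}_{z^{ty}}(y)\,dt\ge\tfrac13\,y^\top Ay .
$$

Let $u_k=y_k-\log\sum_lz_le^{y_l}$, so that $z^y_k=z_ke^{u_k}$. Then

$$
\psi^\top w_1-\psi^\top Ay=\sum_kz_k(\psi_k-z^\top\psi)(e^{u_k}-1-u_k).
$$

The last factor is nonnegative and has $z$-mean $-z^\top u$. Also, $(z^y)^\top u=\mathrm{KL}(z^y\|z)\ge0$, so $-z^\top u\le w_1^\top u=y^\top w_1$. Therefore

$$
|\psi^\top w_1-\psi^\top Ay|\le2\|\phi\|_\infty\,y^\top w_1 .
$$

*The unbounded step.* Put $p=v-y$. By (3), $w_2=Bp$ for a matrix $B$ satisfying (4). Both $y_k$ and $p_k$ are nondecreasing functions of $v_k$. Hence $(y_k-y_l)(p_k-p_l)\ge0$ for all $k,l$, and $y^\top w_2\ge0$.

If $p_k\ne p_l$, then one of them, say $p_l$, is nonzero. In that case $|y_l|=1$ and $\psi_l=0$, so

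$$
|\psi_k-\psi_l|\le\|\phi\|_\infty(1-|y_k|)\le\|\phi\|_\infty|y_k-y_l| .
$$

Comparing terms in (4) gives $|\psi^\top w_2|\le\|\phi\|_\infty\,y^\top w_2$. Adding the two steps proves both claims. ∎

We next record some spectral facts. Let $e_1=\mathbf 1,e_2,\dots,e_K$ be $\lambda$-orthonormal eigenvectors of $O$. Their eigenvalues satisfy $\mu_1=1$ and $0\le\mu_j\le1-\gamma$ for $j\ge2$. For a vector $a$ whose entries sum to zero, define

$$
\|a\|_*^2:=\sup_u\{2a^\top u-\|u\|_H^2\}=\sum_{j\ge2}\frac{(a^\top e_j)^2}{1-\mu_j}=a^\top\Lambda^{-1}a+a^\top Ma, \tag{6}
$$

where $M=\sum_{j\ge2}\frac{\mu_j}{1-\mu_j}e_je_j^\top$. By (2), $\operatorname{tr}(MH)=\sum_{j\ge2}\mu_j\le K_*$.

Let $\xi_i=z(X_i)-P_{k_i}z$. These vectors are independent and centered, their entries sum to zero, and $s=-\frac1n\sum_i\xi_i$. Their average covariance is $\Lambda O-O^\top\Lambda O=\Lambda O(I-O)$. It follows that

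$$
\frac1n\sum_i\operatorname{Var}(u^\top\xi_i)\le\|u\|_H^2,\qquad n\,\mathbb E\|s\|_*^2=\frac1n\sum_i\mathbb E\|\xi_i\|_*^2=\sum_{j\ge2}\mu_j\le K_* . \tag{7}
$$

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $u,\phi\in\mathbb R^K$,*

$$
|u^\top s|\le C\beta\,(\|u\|_H+\beta\|u\|_\infty),\qquad |\phi^\top(\hat H-H)u|\le C\beta\|\phi\|_\infty(\|u\|_H+\beta\|u\|_\infty).
$$

**Proof.** Set

$$
\ell=\log(8K/\delta),\qquad \alpha=\ell/n,\qquad D=\operatorname{diag}(\operatorname{ess\,sup}z_k),\qquad V=H+\alpha D .
$$

Then $V\succ0$ and $\|u\|_V\le\|u\|_H+\beta\|u\|_\infty$. By (6), $\|a\|_{V^{-1}}\le\|a\|_*$ whenever the entries of $a$ sum to zero.

*First claim.* Since $\|z\|_{D^{-1}}^2\le\sum_kz_k=1$, we have $\|V^{-1/2}\xi_i\|_2\le2\alpha^{-1/2}$. Apply (T1) to the vectors $V^{-1/2}\xi_i$, with $\sigma^2=K_*$ from (7). This gives $\|s\|_{V^{-1}}\le C\beta$, and Cauchy–Schwarz proves the claim.

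*Second claim.* We first dominate $Q[AV^{-1}A]$ by a diagonal matrix of small trace. Put $\chi(x)=\sum_kz_k(x)^2/\lambda_k$, so that $Q\chi\le K_*$. The entries of $A\phi$ sum to zero, so (6) gives

$$
\begin{aligned}
\phi^\top AV^{-1}A\phi&\le\sum_k\frac{z_k^2(\phi_k-z^\top\phi)^2}{\lambda_k}+\operatorname{tr}(MA)\,\phi^\top A\phi\\
&\le\sum_k\Big[\frac{2z_k^2}{\lambda_k}+\big(2\chi+\operatorname{tr}(MA)\big)z_k\Big]\phi_k^2 .
\end{aligned}
$$

Let $\Gamma$ be diagonal, with $\Gamma_{kk}$ equal to $D_{kk}$ plus the $Q$-mean of the bracket. Then $Q[AV^{-1}A]\preceq\Gamma$ and $\operatorname{tr}\Gamma\le6K_*$.

Take $Y_i=\Gamma^{-1/2}A(X_i)V^{-1/2}$. Almost surely, $A\preceq D\preceq\Gamma$ and $A\preceq V/\alpha$. Hence $\|Y_i\|\le\alpha^{-1/2}$ and $A\Gamma^{-1}A\preceq A$. Consequently,

$$
\frac1n\sum_i\mathbb EY_i^\top Y_i\preceq V^{-1/2}HV^{-1/2}\preceq I,\qquad \frac1n\sum_i\mathbb EY_iY_i^\top\preceq I .
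$$

By (T1), $\|\Gamma^{-1/2}(\hat H-H)V^{-1/2}\|\le C\sqrt\alpha$. The claim follows from $\|\phi\|_\Gamma\le\sqrt{6K_*}\|\phi\|_\infty$. The total failure probability is at most $(3K+1)e^{-\ell}\le\delta/2$. ∎

### A.2 Completing the proof of Theorem 1

Work on $\mathcal E$, and let $w(x)=z(x,\hat\theta)-z(x)$. By (1),

$$
Q_nw=s+\nabla\mathcal L(\hat\theta),\qquad\|\nabla\mathcal L(\hat\theta)\|_1\le\beta^2 . \tag{8}
$$

Lemma 3 gives $y^\top Q_nw\le C\beta(\|y\|_H+\beta)$. Lemmas 2 and 3 then give

$$
\|y\|_H^2\le3\,y^\top Q_nw+|y^\top(\hat H-H)y|\le C\beta(\|y\|_H+\beta).
$$

Thus $\|y\|_H\le C\beta$, and also

$$
y^\top Q_nw\le C\beta^2 . \tag{9}
$$

Zero is a $\lambda$-median of $y$, and a mean lies within one standard deviation of any median. Therefore $\|y\|_\lambda^2\le2\operatorname{Var}_\lambda(y)\le C\beta^2/\gamma$. ∎

## B Proofs of Lemma 1 and Theorem 2

Both errors in Theorem 2 are at most one. In proving it, we may therefore assume that the bracket in (5) is below a sufficiently small absolute constant. In particular, $\Delta\le1/e$.

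### B.1 Necessary lemmas

For $a>0$, write $r_a(x)=\min\{4\rho,\,a\,r(x,\hat\theta)\}$.

**Lemma 4.** *On $\mathcal E$, every $a\in[1/2,2]$ satisfies $Q_n|r_a-ar(1-z^\top y)|\le C\Delta$.*

**Proof.** Let $\hat z=z(\cdot,\hat\theta)$ and $q=(z+\hat z)^\top y^2$. We first show that

$$
|r_a-ar(1-z^\top y)|\le C\rho q
$$

pointwise. Both terms on the left lie in $[0,4\rho]$, so we may assume $q\le1/100$.

Let $S=\{k:|v_k|\le1\}$ and $\nu=\sum_kz_ke^{v_k}$. Then $r(\cdot,\hat\theta)=r/\nu$, and $\hat z(S):=\sum_{k\in S}\hat z_k\in[1-q,1]$. We have $|e^{y_k}-1-y_k|\le y_k^2$ on $S$ and $|1+y_k|\le2y_k^2$ off $S$. Since $\nu\hat z(S)=\sum_{k\in S}z_ke^{y_k}$, it follows that

$$
|\nu\hat z(S)-1-z^\top y|\le2q .
$$

Also $|z^\top y|\le\sqrt q\le1/10$. Hence $\nu\ge0.88$, the cap is inactive, and $1/\nu=1-z^\top y+O(q)$. This proves the pointwise bound.

By (4), $\|y^2\|_H\le2\|y\|_H$. Using (1), Lemma 3 and Theorem 1, we conclude that

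$$
Q_nq\le2\|y\|_\lambda^2+|s^\top y^2|+1/n\le C\beta^2/\gamma. \qquad ∎
$$

For $f:\mathcal X\to[0,1]$, define vectors $h_f,\phi_f\in\mathbb R^K$ by

$$
h_f(k)=P_k[r\,(f-Pf)],\qquad \phi_f=\sum_{t=0}^{\tau-1}O^th_f,\qquad \tau=\lceil\gamma^{-1}\log(1/\Delta)\rceil .
$$

Put $b_0=\rho\tau$. Then $b_0\ge\rho/\gamma$ and $b_0\beta^2\le2\Delta\log(1/\Delta)$.

**Lemma 5.** *We have $\|\phi_f\|_\infty\le b_0$, $H\phi_f=\Lambda(h_f-O^\tau h_f)$ and $|(H\phi_f)_k|\le2\rho\lambda_k$. Moreover,*

$$
\|O^\tau h_f\|_\lambda\le\Delta\sqrt\rho,\qquad\|\phi_f-\phi_{f'}\|_H\le\sqrt{\rho/\gamma}\,\|f-f'\|_{L^2(P)} .
$$

**Proof.** The first three claims follow because $\|h_f\|_\infty\le\rho$, the matrix $O$ is stochastic, and $H=\Lambda(I-O)$.

The vector $h_f$ has $\lambda$-mean $Q[r(f-Pf)]=0$, so it lies in the span of $e_2,\dots,e_K$. By Jensen's inequality and $r\le\rho$,

$$
\|h_f-h_{f'}\|_\lambda^2\le\rho\operatorname{Var}_P(f-f').
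$$

In particular, $\|h_f\|_\lambda\le\sqrt\rho$. For $j\ge2$, we have $\mu_j^\tau\le\Delta$ and $(1-\mu_j)(\sum_{t<\tau}\mu_j^t)^2\le1/\gamma$. These inequalities give the last two claims. ∎

Let $\mathcal G$ consist of the constants $\pm1$ and the functions $\pm(f-Pf)$ for $f\in\mathcal F$. Let $\mathcal U=\{u:\|u\|_\infty\le1,\ \|u\|_\lambda\le C_1\beta/\sqrt\gamma\}$. Define

$$
Z_1=\sup_{g\in\mathcal G,\,u\in\mathcal U}\big|(Q_n-Q)[rg\,(1-z^\top u)]\big|,\qquad Z_2=\sup_{f\in\mathcal F}|\phi_f^\top s| .
$$

**Lemma 6.** *With probability at least $1-\delta/2$, the sum $Z_1+Z_2$ is bounded by (5).*

**Proof.** *Bound on $Z_1$.* For $|a|,|a'|\le\rho$ and $|t|,|t'|\le1$,

$$
|a(1-t)-a'(1-t')|\le2|a-a'|+\rho|t-t'| .
$$

The class $\mathcal G$ is symmetric, so symmetrization and (T4) give

$$
\mathbb EZ_1\le C\,\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_i\,r(X_i)g(X_i)+C\rho\,\mathbb E\sup_{u\in\mathcal U}\frac1n\sum_i\varepsilon_i\,z(X_i)^\top u .
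$$

Covering $f$ and the scalar $Pf$ separately shows that $\mathcal G$ also satisfies (T3). Apply Dudley's entropy bound with the probability measure proportional to $r^2Q_n$. The first expectation is at most $C\,\mathbb E\sqrt{d\,Q_nr^2/n}\le C\sqrt{\rho d/n}$.

By Cauchy–Schwarz and (2), the second expectation is at most $C_1\beta\sqrt{K_*/(\gamma n)}$. Thus $\mathbb EZ_1\le C(\sqrt{\rho d/n}+\Delta)$. Apply (T2) with $b=2\rho$, $\sigma^2=4\rho$ and $\ell=\log(4/\delta)$, noting that $\rho\ell/n\le\Delta$.

*Bound on $Z_2$.* Since $|\phi^\top s|\le\|\phi\|_H\|s\|_*$, Lemma 5 and (7) give $\mathbb EZ_2\le\sqrt{\rho K_*/(\gamma n)}$.

When $d<K_*$, we improve this by chaining. Start at the zero function and use $2^{-j}$-nets of $\mathcal F$ in $L^2(P)$ for $1\le j\le J=\lceil\frac12\log_2(K_*/d)\rceil$. At level $j$, there are at most $e^{Cjd}$ increments $\phi_f-\phi_{f'}$. Each has $H$-norm at most $3\cdot2^{-j}\sqrt{\rho/\gamma}$ and supremum norm at most $2b_0$. By (7) and Bernstein's maximal inequality, this level contributes at most

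$$
C\Big(2^{-j}\sqrt{\frac{\rho jd}{\gamma n}}+\frac{b_0\,jd}{n}\Big)
$$

to the expectation. The remainder after level $J$ contributes at most

$$
2^{-J}\sqrt{\rho/\gamma}\;\mathbb E\|s\|_*\le\sqrt{\rho d/(\gamma n)} .
$$

Since $J^2d\le CK_*$, in both cases we obtain

$$
\mathbb EZ_2\le C\Big(\sqrt{\frac{\rho\min\{d,K_*\}}{\gamma n}}+b_0\beta^2\Big).
$$

Apply (T2) to the functions $\phi_f^\top z$, with $b=b_0$, $\sigma^2=\rho/\gamma$ and $\ell=\log(4/\delta)$. A union bound finishes the proof. ∎

### B.2 Completing the proof of Lemma 1

Let $\zeta=\phi|y|$ and $\psi=\phi-\zeta$. For any vector $u$,

$$
(\phi_ku_k-\phi_lu_l)^2=(\phi_k-\phi_l)(\phi_ku_k^2-\phi_lu_l^2)+\phi_k\phi_l(u_k-u_l)^2 .
$$

Take $u=|y|$ and sum using (4). Theorem 1 and $b\ge\rho/\gamma$ give

$$
\|\zeta\|_H^2\le\sum_k(H\phi)_k\phi_ky_k^2+b^2\|y\|_H^2\le2\rho b\|y\|_\lambda^2+b^2\|y\|_H^2\le Cb^2\beta^2 . \tag{10}
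$$

Hence $|\zeta^\top Hy|\le Cb\beta^2$ by Cauchy–Schwarz, and $|\zeta^\top s|\le Cb\beta^2$ by Lemma 3. For $\psi$, we have

$$
\begin{aligned}
\psi^\top s&=\psi^\top Q_nw+O(b\beta^2)&&\text{by (8)}\\
&=\psi^\top\hat Hy+O(b\beta^2)&&\text{by Lemma 2 and (9)}\\
&=\psi^\top Hy+O(b\beta^2)&&\text{by Lemma 3 and Theorem 1.}
\end{aligned}
$$

Since $\phi=\psi+\zeta$, the lemma follows. ∎

### B.3 Completing the proof of Theorem 2

Work on the intersection of $\mathcal E$ and the event of Lemma 6. By Theorem 1, $y\in\mathcal U$. Lemma 4 and the definition of $Z_1$ show that, for $g\in\mathcal G$ and $a\in[1/2,2]$,

$$
Q_n[r_ag]=a\big(Pg-P[g\,z^\top y]\big)+O(Z_1+\Delta). \tag{11}
$$

First take $g=1$. Jensen's inequality gives $|P[z^\top y]|\le\sqrt\rho\,\|y\|_\lambda\le C\sqrt\Delta$. Thus $Q_nr_a=a+O(Z_1+\sqrt\Delta)$. Since the bracket in (5) is small, $Q_nr_{1/2}<1<Q_nr_2$. Therefore $\hat a\in[1/2,2]$.

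Now take $a=\hat a$ and $g=f-Pf$. The left side of (11) is $\hat Pf-Pf$. On the right side, $Pg=0$ and

$$
P[g\,z^\top y]=\langle h_f,y\rangle_\lambda=\phi_f^\top Hy+\langle O^\tau h_f,y\rangle_\lambda=\phi_f^\top s+O(b_0\beta^2+\Delta^{3/2}),
$$

by Lemmas 1 and 5. Consequently,

$$
\sup_{f\in\mathcal F}|\hat Pf-Pf|\le C\big(Z_1+Z_2+\Delta\log(1/\Delta)\big).
$$

Lemma 6 gives (5). The excess risk is at most twice this supremum plus $1/n$. ∎

## C Proof of Theorem 3

It suffices to construct a problem for each of the three terms and select the largest.

### C.1 The first term

Use one source, so that Assumption 2 is automatic. The space consists of a point $o$ and pairs $a_j,b_j$ for $j\le d$. Let

$$
P(o)=\frac12,\qquad P(a_j)=\frac{1/2\pm\eta}{2d},\qquad P(b_j)=\frac{1/2\mp\eta}{2d},
$$

with one unknown sign per pair and $\eta\le1/4$. Set $\omega(o)=1$ and $\omega=1/\rho$ elsewhere. Then $r\le\rho$.

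Let $\mathcal F$ consist of the $2^d$ indicators of sets formed by choosing one point from each pair. These are classification losses if $a_j$ and $b_j$ share a feature and have opposite labels. A wrong choice in one pair costs $\eta/d$.

Each pair has source probability at most $1/(\rho d)$. Flipping one sign therefore changes the law of the data by at most $Cn\eta^2/(\rho d)$ in KL divergence. Assouad's lemma with $\eta=c\min\{1,\sqrt{\rho d/n}\}$ gives the first term.

### C.2 A star of sources

Put $R=\rho/2$, $g=6\gamma\le1/11$ and $n'=n/(4R)\ge1$. Choose positive integers $J\le K-1$ and $m$ with $Jm\le n'$. Set $p=m/n$, so that $JRp\le1/4$ and $Jp\le1/8$. Sources $1,\dots,J$ have $m$ examples each, and a central source $0$ has the rest.

The space consists of $o$ and points $a_j,b_j,u_j$ for $j\le J$. Fix a known $t_0\in(0,1]$. For unknown $t_1,\dots,t_J\in[0,1]$, define the following masses and biases. Each $\omega_j$ with $j\ge1$ vanishes outside $\{a_j,u_j\}$.

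| | $o$ | $u_j$ | $b_j$ | $a_j$ |
|---|---|---|---|---|
| Unnormalized mass of $P$ | $1$ | $p$ | $Rpt_0$ | $Rpt_j$ |
| $\omega_0$ | $1-2Jp$ | $1$ | $1/(Rt_0)$ | $0$ |
| $\omega_j$ | $0$ | $Rg$ | $0$ | $1$ |

The total mass $Z$ lies in $[1,2]$. The central source puts probability $p$ on each $u_j$ and each $b_j$, so its law does not depend on the unknowns. Source $j$ produces $u_j$ with probability

$$
q(t_j)=\frac{g}{g+t_j}\ge\frac g2,
$$

and otherwise produces $a_j$. The independent counts $N_j\sim\operatorname{Bin}(m,q(t_j))$ are thus sufficient statistics.

Both assumptions hold for every choice of the $t_j$. Indeed, $r\le2$ at $o$ and $u_j$, while $r(b_j)\le2R$ and $r(a_j)\le R(g+t_j)\le2R=\rho$. Also,

$$
-H_{0j}=\frac{p\lambda_0q(t_j)}{\lambda_0+q(t_j)}\ge\frac{pg}{6}=\gamma\lambda_j .
$$

Hence $\|y\|_H^2\ge\gamma\sum_j\lambda_j(y_j-y_0)^2\ge\gamma\operatorname{Var}_\lambda(y)$ for every $y$.

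### C.3 The second term

Take $J=\min\{d,K-1,\lfloor n'\rfloor\}$ and $m=\lfloor n'/J\rfloor$, so that $JRp\ge1/8$. Use the class from Section C.1 on the $J$ pairs. Set

$$
t_0=\tfrac12,\qquad t_j=\tfrac12\pm\eta,\qquad \eta=\tfrac18\min\{1,(mg)^{-1/2}\}.
$$

Write $t^\pm=1/2\pm\eta$. Bounding KL divergence by $\chi^2$ divergence for each observation gives

$$
\mathrm{KL}\big(\operatorname{Bin}(m,q(t^+))\,\|\,\operatorname{Bin}(m,q(t^-))\big)\le\frac{4mg\eta^2}{(g+t^+)^2\,t^-}\le64mg\eta^2\le1 .
$$

A wrong choice in one pair costs at least $Rp\eta/2$. By Assouad's lemma, the excess risk is at least $cJRp\eta\ge c\eta/8$.

If $J=\lfloor n'\rfloor$, then $m=1$ and $\eta=1/8$. Otherwise $J\ge\min\{d,K\}/2$, and $mg\le3\gamma n/(\rho J)$. In both cases the second term follows.

### C.4 The third term

**Two priors.** Let

$$
L_0=\lceil\log_2(8K)\rceil,\qquad L=\min\{L_0,\lfloor(11g)^{-1/2}\rfloor\}\ge1,\qquad I=[1,1+10L^2].
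$$

No polynomial $F$ of degree at most $L$ is within $1/8$ of $1/x$ throughout $I$. Such a polynomial would have $F(1)-F(2)\ge1/4$. But Markov's polynomial inequality would give $|F'|\le\frac15\cdot\frac98<\frac14$ on $I$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $I$ of norm one that annihilates these polynomials and integrates $1/x$ to at least $1/8$. Its positive and negative parts each have mass $1/2$. Doubling them gives two probability measures whose first $L$ moments agree and whose means of $1/x$ differ by at least $1/4$.

Substitute $t=(1+g)/x-g$. Then $q(t)=gx/(1+g)\le11gL^2\le1$, so $t\in[0,1]$. We obtain priors $\pi_0,\pi_1$ on $t$ under which the first $L$ moments of $q(t)$ agree, while the means of $t$ differ by at least $1/4$. Let $t_0$ be the midpoint of these means.

**The counts barely distinguish the priors.** Set

$$
m_0=\max\Big\{1,\Big\lfloor\frac1{120gL_0}\Big\rfloor\Big\},\qquad J=\min\{K-1,\lfloor n'\rfloor\},\qquad m=\min\{m_0,\lfloor n'/J\rfloor\}.
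$$

Draw $t_1,\dots,t_J$ independently from one of the priors. The generating function of each count is

$$
\mathbb E\,\xi^{N_j}=\sum_{k=0}^m\binom mk\,\mathbb E[q(t)^k]\,(\xi-1)^k .
$$

If $m\le L$, this is the same under both priors.

Suppose that $m>L$. Then $m\le1/(120gL_0)$. We must have $L=L_0$, since otherwise $1/(11g)<(L+1)^2\le2LL_0$, which would give $m<L$. The coefficients of $(\xi-1)^k$ have absolute sum $2^k$. Hence the $\ell_1$ distance between the two laws of $N_j$ is at most

$$
\sum_{k>L}\binom mk(22gL^2)^k\le\sum_{k>L}\Big(\frac{22e}{120}\Big)^k\le2^{-L}\le\frac1{8K}.
$$

In either case, the two laws of the entire data set are within $1/8$ in total variation.

**The best decisions differ.** Let $\mathcal F=\{f_a,f_b\}$ consist of the indicators of $\{a_1,\dots,a_J\}$ and $\{b_1,\dots,b_J\}$. With $\bar t=\frac1J\sum_{j=1}^Jt_j$,

$$
Pf_a-Pf_b=\frac{JRp\,(\bar t-t_0)}{Z}.
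$$

Assume first that $J\ge512$. By Chebyshev's inequality, $\bar t$ is within $1/16$ of its prior mean with probability at least $7/8$. On this event, $|\bar t-t_0|\ge1/16$, and the sign of $\bar t-t_0$ is determined by the prior.

The learner's output defines a test between the priors, and its two error probabilities sum to at least $7/8$. Under one of the priors, the learner therefore incurs excess risk at least $JRp/32$ with probability at least $1/4$. Finally, $Jm\ge\frac12\min\{(K-1)m_0,n'\}$ and $m_0\ge1/(240gL_0)$. Thus

$$
JRp\ge c\min\Big\{1,\frac{\rho K}{\gamma n\log K}\Big\},
$$

which gives the third term.

If $J<512$, then $K\le512$ or $n'<512$. In the first case, the third term, capped at one, is at most a constant multiple of the second. In the second case, Section C.1 already gives a constant lower bound. ∎
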